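# A Short Analysis of a Distributed Recommendation Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch, Patt-Shamir, Peleg and Tuttle gave a distributed algorithm by which $m$ users, some of them Byzantine, search $n$ products for one they like. We give short proofs of their two main bounds, in corrected form. Suppose that $s$ honest users all like every product in a nonempty set $P$, and that the adversary cannot see future coin flips. Under any asynchronous schedule, these users make at most $2(n/|P|+m\ln 2s)$ probes in expectation, and $\ln 2s$ improves to $\ln s$ when $n\le 2m|P|$. Under the synchronous schedule, half of them are satisfied within $O((n/|P|+m)(\log m)/s)$ rounds with high probability. Neither proof uses phases or Chernoff bounds. If the users like nothing outside $P$, both bounds hold even when the adversary sees the future. The original statements have $\ln s$ for all parameters and allow such an adversary for all preferences. We show that both corrections are necessary.

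## 1 Introduction

In the recommendation problem, each of $m$ users looks for a good product among $n$, and learns whether a product is good for him by probing it. The main result of Awerbuch, Patt-Shamir, Peleg and Tuttle [2] concerns the following rule: toss a coin, and probe either a random product or the product named by a random user. Let $U$ be a set of $s$ honest users who all like the products in $P$. Their Theorem 4.1 bounds the expected number of probes by $U$, under any asynchronous schedule, by

$$2\left(\frac{n}{|P|}+m\ln s\right). \tag{1}$$

Their Theorem 4.2 is the synchronous counterpart. It says that if $s=\Omega(\log m)$, then with probability $1-m^{-\Omega(1)}$ half of $U$ is satisfied within

$$O\left(\frac{\log m}{s}\left(\frac{n}{|P|}+m\right)\right) \tag{2}$$

rounds. The proof of (1) cuts the execution into segments and estimates a waiting time for each, treating discovery and spreading separately. The proof of (2) uses logarithmically many phases of four kinds, each kind with its own tail estimate.

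Our proofs treat discovery and spreading as the same event. We regard $P$ itself as a *source*, and a user in $U$ who draws a source becomes another one. The asynchronous bound then follows from a three-sentence charging argument. The original proof is already short, so the saving here is modest, but the new argument also gives the exact worst-case expected number of steps. The larger saving is in (2). One inequality for a single round replaces all the phases, and the hypothesis $s=\Omega(\log m)$ is no longer needed.

**The statements in [2] need two corrections.**

1. The proof of (1) replaces the harmonic number $H_s$ by $\ln s$, and (1) is false for some parameters. We prove (1) when $n\le 2m|P|$. For all parameters we prove a bound smaller than $2(n/|P|+mH_s)$, which is what the original argument yields.
2. The adversary of [2] knows all future coin flips. Against it, both (1) and (2) can fail by an unbounded factor. We handle this adversary when the users in $U$ like exactly the products in $P$. For general preferences we handle every adversary that knows the past and present coin flips.

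We also prove an asynchronous tail bound. When $n/|P|=O(m)$, it gives the high-probability estimate announced in the introduction of [2], under the same conditions on the adversary.

**Related work.** The algorithm grew out of work on reputation systems [1], which continued in [3]. Link *et al.* [6] study variants with a communication network and quote the asynchronous bound of [2]. We know of no earlier simplification or correction of the two theorems.

The tools used here are known. The charging argument is a form of additive drift analysis; see He and Yao [5]. The closest precursor of our synchronous proof is the gossip analysis of Mosk-Aoyama and Shah [7], from which we take the idea of tracking the reciprocal of the number of informed nodes. They keep this number from more than doubling in a round by counting only pushes. Our process has only pulls, and we get the same effect by counting the sources that are drawn. We must also allow users to leave without becoming informed. For a general phase-based treatment of rumor spreading, see Doerr and Kostrygin [4].

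**Paper organization.** Section 2 fixes the model. Section 3 contains the algorithm and all the upper bounds. Section 4, on which those proofs do not depend, gives the counterexamples.

## 2 Formal Model

**Users and products.** There are $m\ge2$ users and $n$ products, and $good(u)$ is the set of products that user $u$ likes. Honest users follow the algorithm, and an adversary controls the others. Throughout, $U$ is a set of $s\geq1$ honest users, called *members*, and $P$ is a nonempty set of products with $P\subseteq good(u)$ for every member $u$. We call $(U,P)$ a *type* if $good(u)=P$ for every member.

**Schedules.** A schedule is a fixed sequence of *rounds*, each specifying the users who have a turn in it. It is *asynchronous* if each round has one user, and *synchronous* if each round has all users. Honest users answer questions according to their state at the start of the round. Each turn of each user has its own independent coin flips.

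**Adversaries.** Dishonest users may collude and give arbitrary answers. The adversary is *causal* if its actions in a round depend only on the coin flips of that round and earlier ones. It is *clairvoyant* if they may depend on all coin flips. In both cases it knows the schedule and all preferences.

## 3 Distributed Algorithm

**3.1 Algorithm.** Figure 1 states the algorithm of [2].

> On his turn, an unsatisfied honest user takes the following *step*.
>
> 1. Make a *draw*: with probability $1/2$ a uniformly random product, and otherwise a uniformly random user.
> 2. Probe the drawn product, or the product that the drawn user names.
> 3. If it is good, become *satisfied*: halt, and name this product whenever asked.

Figure 1: The distributed algorithm.

An unsatisfied honest user, when asked, names a product he has probed or names nothing. Our upper bounds do not depend on this choice. Let $N$ be the total number of steps taken by members. A step contains at most one probe, so $N$ bounds their *recommendation complexity*, the total number of their probes.

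DEFINITION 3.1. *Initially the set $P$ is the only* source. *A draw* hits *the source $P$ if it is a product in $P$, and hits a user source $v$ if it is $v$. A member whose step hits a source is himself a source from the next round on.*

By induction, a member who hits a source halts with a product in $P$. Members may also halt in other ways, and then they do not become sources.

Against a causal adversary, the state at the start of a round is independent of that round's draws. So, given the past, a step taken when there are $\ell$ user sources hits a source with probability exactly

$$p_\ell=\frac{|P|}{2n}+\frac{\ell}{2m}.$$

**3.2 Total recommendation complexity.** The main theorem is the following.

THEOREM 3.1. *For every asynchronous schedule and every causal adversary,*

$$\mathbf E[N]\;\le\;\sum_{\ell=0}^{s-1}\frac1{p_\ell}\;\le\;2\left(\frac n{|P|}+mH_{s-1}\right).$$

**Proof:** When a member hits a source while there are $\ell$ user sources, charge him $1/p_\ell$. Given the past, each step of a member has expected charge exactly $1$, so $\mathbf E[N]$ equals the expected total charge. Every such hit increases $\ell$, so each of the amounts $1/p_0,\dots,1/p_{s-1}$ is charged at most once. ∎

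COROLLARY 3.1. *Under the same assumptions, $\mathbf E[N]\le 2(n/|P|+m\ln 2s)$. If $n\le 2m|P|$, then $\mathbf E[N]\le 2(n/|P|+m\ln s)$.*

**Proof:** Put $a=m|P|/n$, so that $1/p_\ell=2m/(a+\ell)$. By convexity of $1/x$,

$$\sum_{\ell=1}^{s-1}\frac1{a+\ell}\le\int_{a+1/2}^{a+s-1/2}\frac{dx}{x}=\ln\left(1+\frac{s-1}{a+1/2}\right).$$

This is always at most $\ln 2s$, and it is at most $\ln s$ when $a\ge1/2$. ∎

**3.3 Individual complexity under the synchronous schedule.** Write $D=n/|P|+m$, and fix $0<\delta<1$.

THEOREM 3.2. *For the synchronous schedule and every causal adversary, with probability at least $1-\delta$, at least half of the members are satisfied after*

$$T=\left\lceil\frac{16D}{s}\ln\frac s\delta\right\rceil$$

*rounds.*

Taking $\delta=m^{-c}$ for a constant $c>0$ gives (2), for every $s$.

**Proof:** Given a real number $0<k\le s$, call a round *busy* if at least $k$ members take a step in it. If fewer than half of the members are satisfied after round $T$, then the first $T+1$ rounds are busy for $k=s/2$. It therefore suffices to prove the following lemma.

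LEMMA 3.1. *For every schedule, every causal adversary and every integer $t\ge0$, the probability that more than $t$ rounds are busy is at most $s\,e^{-kt/(8D)}$.*

**Proof:** Condition on the history before a busy round. Let $Y$ be the number of sources at its start, and let $W$ be the number of these that members hit during the round. One draw hits a given source with probability at least $1/(2D)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,

$$\mathbf E[W]\ge Y\left(1-e^{-k/(2D)}\right)\ge\frac{Yk}{4D}.$$

Different sources are hit by different members, so the round ends with at least $Y+W$ sources. Since $0\le W\le Y$,

$$\mathbf E\left[\frac1{Y+W}\right]\le\mathbf E\left[\frac1Y\left(1-\frac W{2Y}\right)\right]\le\frac1Y\left(1-\frac k{8D}\right). \tag{3}$$

Let $\Phi_j$ be the reciprocal of the number of sources at the start of the $(j+1)$st busy round, or $0$ if there is no such round. Sources never disappear and $\Phi_0\le1$, so (3) gives $\mathbf E[\Phi_t]\le e^{-kt/(8D)}$. At the start of a busy round some member is not a source, so there are at most $s$ sources. Hence $\Phi_t\ge1/s$ whenever more than $t$ rounds are busy. Markov's inequality proves the lemma, and with it the theorem. ∎

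Intuitively, every source recruits a new one at a steady rate for as long as many members are searching. Members who leave with products outside $P$ need no separate treatment, because once too many have left, rounds stop being busy.

**3.4 Two consequences.** The lemma also gives an asynchronous tail bound.

COROLLARY 3.2. *For every asynchronous schedule and every causal adversary, with probability at least $1-2\delta$,*

$$N\le\left\lceil\frac{2n}{|P|}\ln\frac1\delta\right\rceil+\left\lceil 8m\ln\frac s\delta\right\rceil.$$

**Proof:** The number of member steps taken while there is no user source exceeds an integer $t$ with probability at most $(1-p_0)^t$. It therefore exceeds the first term with probability at most $\delta$. For the later steps, repeat the proof of Lemma 3.1 with $k=1$, starting after the first hit and counting only user sources. A draw hits each of these with probability $1/(2m)$, so $m$ replaces $D$. The number of later steps thus exceeds the second term with probability at most $\delta$. ∎

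For types, causality is not needed.

COROLLARY 3.3. *If $(U,P)$ is a type, then Theorems 3.1 and 3.2 and Corollaries 3.1 and 3.2 hold for every clairvoyant adversary. Moreover, under the synchronous schedule, all members are then satisfied after $2T$ rounds with probability at least $1-2\delta$.*

**Proof:** Using the same schedule and draws, run a virtual process in which each member keeps stepping until he hits a source. This process does not depend on the adversary. The preceding proofs therefore apply to it, with "satisfied" meaning "is a source."

By induction on rounds, every virtual user source has halted with a product in $P$ in the real execution. Indeed, consider a member who hits a virtual source. Either he has really halted already, necessarily with a product in $P$, or he really probes a product in $P$ now. Thus every real step of a member is also a virtual step, and the bounds carry over.

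Finally, once there are at least $s/2$ virtual user sources, any other member misses them for $T$ further rounds with probability at most $e^{-sT/(4m)}\le\delta/s$. A union bound gives the last claim. ∎

## 4 Discussion of results

We now show that the two differences between our statements and those of [2] cannot be removed.

**4.1 The constant.** Take any parameters with $|P|<n$. Let $(U,P)$ be a type, schedule the members in round-robin order forever, and let all other users be dishonest and always name a product outside $P$. A member can now halt only by hitting a source, and almost surely every member does. Each amount in the proof of Theorem 3.1 is then charged exactly once, so

$$\mathbf E[N]=\sum_{\ell=0}^{s-1}\frac1{p_\ell}.$$

Thus the first bound of Theorem 3.1 is attained.

In particular, let $m=100$, $n=1000$, $s=2$ and $|P|=1$. Then $\mathbf E[N]=2000+2000/11$. A step that does not draw a member always contains a probe, and a member is drawn with probability $1/100$. The expected number of probes is therefore at least $0.99\,\mathbf E[N]=2160$. But (1) equals $2000+200\ln2<2139$.

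In the same family of examples, the first hit takes more than $t$ steps with probability exactly $(1-p_0)^t$. So the factor $\ln(1/\delta)$ in the first term of Corollary 3.2 is also needed.

**4.2 Knowledge of the future.** When members like products outside $P$, a clairvoyant adversary can remove each of them just before he would discover $P$.

PROPOSITION 4.1. *Fix $s$, let $m=s+1$ and $|P|=1$, and let $n\to\infty$. Suppose that an unsatisfied user names the first product he probed, if any. There are preferences and a clairvoyant adversary for which:*

*(a) under the round-robin schedule, the members make at least $(1-o(1))sn$ probes in expectation;*

*(b) under the synchronous schedule, the probability that half of the members are satisfied within $n/10$ rounds is at most $1/5+o(1)$.*

This naming rule is allowed in [2], where ties are broken arbitrarily. For these parameters, (1) is $(2+o(1))n$ and (2) is $O(n(\log s)/s)$. Taking $s$ large shows that no choice of constants repairs either bound.

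**Proof:** Let $P=\{g\}$ and $good(u)=\{g,g_u\}$ for each member $u$, where these $s+1$ products are distinct. Call their set $Q$. The remaining user $d$ is dishonest.

Number each member's draws by his turns, including turns after he halts. Let $\tau_u$ be the first turn at which $u$ draws $g$ or $g_u$. It is geometric with mean $n$. Put $L=\lfloor\sqrt n\rfloor$. User $d$ names $g_u$ to $u$ during turns $\tau_u-L,\dots,\tau_u-1$, and otherwise names a fixed product outside $Q$.

Let $G$ be the event that, for every member $u$:

- his first $L$ draws include a product, and his first $2L$ draws include no product of $Q$;
- he draws $d$ in one of the turns $\tau_u-L,\dots,\tau_u-1$.

The first condition fails for a given member with probability at most $2^{-L}+L(s+1)/n$. Given any value $\tau_u>2L$, his earlier draws are independent, and each is $d$ with probability at least $1/(2m)$. Hence $\mathbf P[G]\to1$.

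Suppose that $G$ holds. During the first $L$ turns every member probes something, and no member probes a product of $Q$. From then on, unsatisfied members name products outside $Q$. As long as every halted member $v$ holds $g_v$, no member can obtain a good product from another. By induction on time, each $u$ therefore halts with $g_u$, obtained from $d$ in one of the turns $\tau_u-L,\dots,\tau_u-1$. In particular, he makes at least $\tau_u-2L$ probes.

Since $\mathbf E[\tau_u^2]\le2n^2$, the Cauchy–Schwarz inequality gives $\mathbf E[\tau_u\mathbf 1_{\neg G}]=o(n)$. Summing over the members proves (a).

For (b), on $G$ a member $u$ is satisfied within $n/10$ rounds only if $\tau_u\le n/10+L$. This has probability at most $1/10+o(1)$. Markov's inequality, applied to the number of such members, completes the proof. ∎

## References

[1] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Collaboration of untrusting peers with changing interests. In *Proc. 5th ACM Conf. on Electronic Commerce (EC)*, pages 112–119, 2004.

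[2] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved recommendation systems. In *Proc. 16th ACM-SIAM Symp. on Discrete Algorithms (SODA)*, 2005.

[3] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Adaptive collaboration in peer-to-peer systems. In *Proc. 25th IEEE Int. Conf. on Distributed Computing Systems (ICDCS)*, 2005.

[4] B. Doerr and A. Kostrygin. Randomized rumor spreading revisited (long version). arXiv:2303.11150, 2023.

[5] J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1):57–85, 2001.

[6] H. Link, J. Saia, T. Lane, and R. A. LaViolette. The impact of social networks on multi-agent recommender systems. arXiv:cs/0511011, 2005.

[7] D. Mosk-Aoyama and D. Shah. Fast distributed algorithms for computing separable functions. *IEEE Trans. on Information Theory*, 54(7):2997–3007, 2008. arXiv:cs/0504029.
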